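# The Minimax Sample Complexity of Multi-Goal Exploration in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of steps needed to learn an $\varepsilon$-optimal policy for every goal within expected distance $L$ of the initial state, in a $d$-dimensional linear mixture Markov decision process with $A$ actions. Tarbouriech et al. (2022) state a bound of $\widetilde O(L^4d^2\varepsilon^{-2})$ and leave its refinement open. We show that the minimax rate over all finite state spaces is
$$\widetilde\Theta\big(\min\{L^3d^2,\;L^4d\log A\}\,\varepsilon^{-2}\big).$$
With few actions, one can therefore save a factor $L$ or a factor $d$, but not both. The lower bound uses a single goal. The matching algorithm handles any number of goals and every $\varepsilon\in(0,1]$, with no additional lower-order term. We also give a deterministic example with $d=2$ on which the original algorithm needs at least $2^{L-1}$ steps, so its stated guarantee does not hold.

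## 1 INTRODUCTION

An agent that receives no reward can prepare for later tasks by learning to navigate. Tarbouriech et al. (2022) formalize this as *multi-goal exploration* (MGE). The agent must find the goal states that it can reach within $L$ steps on average, and learn a near-optimal policy for each. With $S$ states and $A$ actions, they show that this takes $\widetilde\Theta(L^3SA\varepsilon^{-2})$ steps for small $\varepsilon$.

**MGE in large state spaces.** To avoid the factor $S$, they also consider transition kernels that are linear in $d$ known features. For their algorithm AdaGoal-UCRL·VTR they state a bound of $\widetilde O(L^4d^2\varepsilon^{-2})$. They give no lower bound for this setting, and suggest that variance-aware estimates should improve the rate.

**The role of the dimension.** Work on finite-horizon problems points to the rate $L^3d^2\varepsilon^{-2}$, since $d^2$ is known to be optimal there (Zhou et al., 2021; Zhang et al., 2023). However, the hard instances behind this conclusion have $2^{d-1}$ actions. A navigating agent typically has a handful of actions and a very large number of states, and those instances say nothing about it.

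**Objective.** We address the following question:

> *How far can the bound $L^4d^2\varepsilon^{-2}$ be lowered, for a given number of actions and any number of states and goals?*

**Contributions.**

- We prove a lower bound of $\Omega(\min\{L^3d^2,L^4d\log A\}\varepsilon^{-2})$ (Theorem 6). In high dimension, the fourth power of $L$ is thus unavoidable.
- We match it with an algorithm, FisherGoal, for all $\varepsilon\in(0,1]$ (Theorem 7). The two bounds also match, up to logarithms, for each fixed number of states with $SA\ge d$.
- The upper bound follows from a guarantee on learning the trajectory laws of all policies at once (Theorem 9). With few actions and a fixed horizon, every term of this guarantee is nearly linear in $d$.
- We show that AdaGoal-UCRL·VTR can need as many steps as there are goals (Proposition 5). Theorem 7 therefore also restores the guarantee that it improves.

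### 1.1 Additional Related Work

**Goal-oriented learning.** Cai et al. (2022) and Chen et al. (2023) give sharp bounds for tabular multi-goal and single-goal problems. Di et al. (2023) study single-goal regret in linear mixture MDPs. We take two ideas from Tarbouriech et al. (2022): the waiting state in the hard instance, and the conversion of a finite-horizon policy into a goal-reaching one by periodic resets.

**Linear mixture MDPs.** The closest result is that of Zhang et al. (2023). They show that reward-free exploration to accuracy $\alpha$ takes $\widetilde\Theta(d^2\alpha^{-2})$ episodes when the total reward is at most one and the number of actions is unrestricted. Regret bounds have the corresponding order $d\sqrt K$ over $K$ episodes (Zhou and Gu, 2022; Goo and Hong, 2026). Our regression uses the indicators of all next states, as in Li et al. (2024). Its weights combine a variance with an uncertainty term, as in Zhou and Gu (2022).

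**Experimental design.** In one-step problems, a fixed design is known to replace one factor $d$ by the logarithm of the number of choices (Ruan et al., 2021; Zanette et al., 2021). We use the log-determinant criterion of Kiefer and Wolfowitz (1960), and we extend the explored region gradually, as in Zanette et al. (2020). Our hard instance contains the multi-task bandit (Audibert et al., 2014). We also use the comparison with uniformly random actions of Kearns et al. (1999), and medians that are accurate uniformly over a VC class (Depersin, 2020).

## 2 MULTI-GOAL EXPLORATION IN LINEAR MIXTURE MDPS

Consider an MDP with a finite state space $\mathcal S$ of size $S$, an action space of size $A\ge3$, an initial state $s_0$ and an unknown kernel $p$. A goal space $\mathcal G\subseteq\mathcal S$ of size $G$ is given. We write $x=(s,a)$ for a state-action pair and $z=(x,s')$ for a transition, so that $p(z)=p(s'\mid s,a)$. The setting is that of Tarbouriech et al. (2022).

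**Definition 1** (Reachable goals). Let $T_g$ be the number of steps taken from $s_0$ until the first visit to $g$. Set $V^\pi_g\triangleq\mathbb E^\pi[T_g]$, $V^\star_g\triangleq\inf_\pi V_g^\pi$ and $\mathcal G_L\triangleq\{g\in\mathcal G:V_g^\star\le L\}$.

Policies may be randomized and history-dependent. Restricting them to be stationary and deterministic leaves $V_g^\star$ unchanged (Bertsekas, 1995).

**Assumption 2.** A known action, the *reset*, leads from every state to $s_0$ in one step.

**Definition 3** (MGE). Fix $L\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. An algorithm interacts with the MDP for $\tau$ steps, then outputs a set $\mathcal X$ and policies $(\widehat\pi_g)_{g\in\mathcal X}$. It is *PAC* if, with probability at least $1-\delta$,
$$\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G_{L+\varepsilon}\qquad\text{and}\qquad V_g^{\widehat\pi_g}\le V_g^\star+\varepsilon\quad\text{for all }g\in\mathcal X.$$
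Its *sample complexity* is $\tau$.

**Definition 4** (Linear mixture MDP). There are known features $\phi(z)\in\mathbb R^d$ and a known bound $B$ such that $p(z)=\langle\phi(z),\theta^\star\rangle$ with $\|\theta^\star\|_2\le B$. For all $x$ and all $V:\mathcal S\to[0,1]$, the vector $\psi_V(x)\triangleq\sum_{s'}\phi(x,s')V(s')$ has Euclidean norm at most $1$.

Our rates involve the quantity
$$m_L\triangleq\min\{d,\;L\log A,\;\log(SA)\}.$$
In our results, $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $L,d,B,1/\varepsilon,1/\delta$. They hide no dependence on $S$, $A$ or $G$.

**Goal-wise regression vs. the number of goals.** Theorem 11 of Tarbouriech et al. (2022) claims a sample complexity polynomial in $L$, $d$, $1/\varepsilon$ and $\log G$. The following example contradicts it (see Appendix A). It does not concern their tabular results.

**Proposition 5.** *For every integer $L\ge2$, there is a deterministic linear mixture MDP with $d=2$, $A=3$, $B=\sqrt2$ and $G=2^{L-1}$ on which AdaGoal-UCRL·VTR takes at least $G$ steps, for all $\varepsilon$ and $\delta$.*

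**MGE lower bound.** The next result applies to every algorithm (see Appendix B).

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $A\ge3$, $L\ge4$, $B\ge\sqrt d$, $\varepsilon\le\min\{1,L/128\}$ and $\delta\le1/16$. For every PAC algorithm, there is a linear mixture MDP with $S$ states and one goal on which, with probability greater than $1/16$,*

*(a) $\tau\ge c\,\min\{L^3d^2,\,L^4d\log A\}\,\varepsilon^{-2}$, provided that $S\ge2d\min\{2^{d/2},A^{L/4}\}$;*

*(b) $\tau\ge c\,L^3d\,m_L\,\varepsilon^{-2}/\log d$, provided that $S\ge3$ and $SA\ge d$.*

**Remark 1.** The fourth power of $L$ arises as follows. One attempt to reach the goal lasts about $L$ steps. Its success probability must be optimized to within $\varepsilon/L$, which contributes $L^2\varepsilon^{-2}$. Finally, an attempt contains about $L\log A$ binary decisions, and the agent observes only one success or failure for all of them.

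## 3 OUR FISHERGOAL APPROACH

FisherGoal learns one model for all goals. It works in rounds, using episodes of $H$ steps that are each followed by a reset. An episode consists of pairs $x_h=(s_h,a_h)$ and transitions $z_h=(x_h,s_{h+1})$ for $h\le H$, with $s_1=s_0$. We write $\mathbb P_\kappa^\pi$ and $\mathbb E_\kappa^\pi$ for its law and expectation under a kernel $\kappa$ and a policy $\pi$.

Let $\Pi$ be the finite set of deterministic history-dependent $H$-step policies. Every $H$-step policy is a mixture of these. Transitions with $\phi(z)=0$ are impossible, and we omit them from all kernels and sums.

**Parameters.** Let $c_0$ be a sufficiently large absolute constant, and set
$$K=\lceil L\rceil+2,\qquad H=K+1+\lceil K\log(4K^2/\varepsilon)\rceil,\qquad\alpha=\frac{\varepsilon}{5000H},\tag{1}$$
$$Z=\frac{c_0dBH}{\alpha\delta},\qquad\iota=\lceil\log_2Z\rceil,\qquad R=36H\iota,\qquad\gamma=\frac1{200\iota}.\tag{2}$$
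Let $M$ be the least odd integer above $c_0\iota m_H$. Let $\zeta_t=\alpha$ for $t<R$, and $\zeta_R=\alpha^2$.

**□ Information of an episode.** Round $t$ starts with a positive definite matrix $\Lambda_t$, a set of kernels $\mathcal K_t$ and a kernel $q_t\in\mathcal K_t$. Define
$$r_t(z)=\|\phi(z)\|_{\Lambda_t^{-1}},\qquad u_t=q_t+r_t,\qquad I_t(x)=\sum_{s'}\frac{\phi(z)\phi(z)^\top}{u_t(z)},\qquad w_t(x)=\sum_{s'}\frac{r_t(z)^2}{u_t(z)},$$
where $z=(x,s')$. Note that $w_t(x)=\operatorname{tr}(\Lambda_t^{-1}I_t(x))$. We call $z$ *trusted* in round $t$ if $q_t(z)\ge r_t(z)$. For an episode, let
$$\omega_{t,h}=\prod_{j\le h}\frac1{1+w_t(x_j)}\prod_{j<h}\mathbb 1[z_j\text{ trusted}],$$
$$J_t=\sum_{h=1}^H\omega_{t,h}I_t(x_h),\qquad Y_t=\sum_{h=1}^H\omega_{t,h}\frac{\phi(z_h)}{u_t(z_h)}.$$

---

**Algorithm 1: FisherGoal**

**Initialize.** Set $\Lambda_1=Z^{-4}\mathrm{Id}$. Let $q_1$ be any kernel of the form $\langle\phi,\theta\rangle$ with $\|\theta\|_2\le B$. Let $\mathcal K_1$ be the set of all kernels $\kappa$ with $|\kappa-q_1|\le\gamma r_1$ pointwise.

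**For** $t=1,\dots,R$:

**(i) Design rule.** Choose $\rho_t:\Pi\to[0,\infty)$ to maximize
$$\log\det\Big(\Lambda_t+\sum_\pi\rho(\pi)\,\mathbb E_{q_t}^\pi J_t\Big)-\zeta_t|\rho|,\qquad|\rho|\triangleq\sum_\pi\rho(\pi).$$
Let $\Lambda_{t+1}$ be the resulting matrix, and let $n_t=\sum_{j\le t}|\rho_j|$.

**(ii) Execution rule.** A *batch* consists of $N_t=\lceil10^4n_t/\gamma^2\rceil$ independent episodes. In each, draw $(j,\pi)$ with $j\le t$ with probability $\rho_j(\pi)/n_t$, run $\pi$, and record $(J_j,Y_j)$. Let $(\widehat J,\widehat Y)$ be $n_t$ times the batch average, or zero if $n_t=0$. Starting from $\theta=0$, apply the update
$$\theta\leftarrow\theta+\tfrac12\Lambda_{t+1}^{-1}\big(\widehat Y-(\Lambda_1+\widehat J)\theta\big)\tag{3}$$
$20\iota$ times, each time with a new batch. Repeat this procedure independently to obtain $\theta^1,\dots,\theta^M$. Let $\widehat p_t(z)$ be the median of the numbers $\langle\phi(z),\theta^i\rangle$, clipped to $[0,B\|\phi(z)\|_2]$.

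**(iii) Update rule.** Choose $q_{t+1}\in\mathcal K_t$ to minimize, separately for each $x$,
$$F_{t,x}(\kappa)\triangleq\sum_{s'}\big(|\kappa(z)-\widehat p_t(z)|-\tfrac\gamma2r_{t+1}(z)\big)_+.$$
Set $\mathcal K_{t+1}=\{\kappa\in\mathcal K_t:|\kappa-q_{t+1}|\le\gamma r_{t+1}\}$.

**Output.** For each goal $g$, let $\pi_g\in\Pi$ minimize $\mathbb E^\pi_{q_{R+1}}[T_g\wedge H]$. Put $g$ in $\mathcal X$ if this minimum is at most $L+\varepsilon/8$. The policy $\widehat\pi_g$ runs $\pi_g$ for $H$ steps, resets, and starts again.

---

**Interpretation.** The matrix $I_t(x)$ is a regularized Fisher information, and $w_t(x)$ measures the remaining uncertainty at $x$. The weights $\omega_{t,h}$ discount an episode as uncertainty accumulates. The model then predicts the weighted information of every policy to within a factor two. Rule (i) adds policies to the design until none offers information worth the price $\zeta_t$.

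Rule (ii) uses fresh data in every round, so each estimate comes from a fixed design. This is what allows the number $M$ of repetitions to be much smaller than $d$.

## 4 SAMPLE COMPLEXITY GUARANTEES

**□ Guarantee for MGE.**

**Theorem 7.** *For all $L\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\mathcal G\subseteq\mathcal S$, FisherGoal is PAC. It always stops within $\widetilde O(L^3d\,m_L\,\varepsilon^{-2})$ steps.*

Theorems 6 and 7 together give the minimax rate.

**Corollary 8.** *Let $d,A\ge3$, $L\ge128$, $B\ge\sqrt d$, $\delta\le1/16$ and $\varepsilon\in(0,1]$. The minimax MGE sample complexity over all finite state spaces is $\widetilde\Theta(\min\{L^3d^2,L^4d\log A\}\varepsilon^{-2})$. For a fixed $S\ge3$ with $SA\ge d$, it is $\widetilde\Theta(L^3d\,m_L\,\varepsilon^{-2})$.*

In particular, for fixed $A$, a bound $\widetilde O(L^ad^b\varepsilon^{-2})$ is achievable if and only if
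$$a\ge3,\qquad b\ge1,\qquad a+b\ge5.$$
Necessity follows by taking $d$ constant, $L$ constant and $L=d$ in turn. Sufficiency holds because a minimum is at most any weighted geometric mean. Exactly one power can thus be removed from $L^4d^2$, and it can be divided between $L$ and $d$ in any way.

**□ Guarantee for the learned model.**

**Theorem 9.** *Run the loop of Algorithm 1 with any integer $H\ge1$ and any $\alpha\in(0,1]$. It uses $O\big(\iota^6d\,m_H(\alpha^{-2}+H\alpha^{-1})\big)$ episodes. With probability at least $1-\delta$,*
$$\mathrm{TV}\big(\mathbb P_p^\pi,\mathbb P^\pi_{q_{R+1}}\big)\le601\alpha\qquad\text{for every $H$-step policy }\pi.$$

**Comparison with existing bounds.** Theorem 9 permits $O(\alpha)$-optimal planning for every reward whose total lies in $[0,1]$. For $\alpha\le1/H$, it replaces the $\widetilde O(d^2\alpha^{-2})$ episodes of Zhang et al. (2023) by $\widetilde O(d\,m_H\alpha^{-2})$. MGE always lies in this range, because it asks for an error below one step on paths of length up to $L$.

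**Remark 2.** These results concern sample complexity only. We do not claim that Algorithm 1 is computationally efficient, and we have not optimized the logarithmic factors.

## 5 ANALYSIS OVERVIEW

Appendix C proves Theorems 7 and 9 in four steps.

**▷ *Key step ①: Predicting information.*** All kernels in $\mathcal K_t$ assign comparable weighted information to each policy (Lemma 12). A design computed under $q_t$ is therefore useful under any of them.

**▷ *Key step ②: Shrinking the set of kernels.*** Fix a trajectory and consider the first place where uncertainty blocks it. In each round, the uncertainty there halves, except with probability $O(\alpha)$. A trajectory allows only $O(H\iota)$ halvings in total. After $R$ rounds, it is thus blocked with probability $O(\alpha)$, rather than the $O(H\alpha)$ given by a union bound over steps (Lemma 13). This saving is needed to cover all $\varepsilon\le1$. The last round, at price $\alpha^2$, brings all remaining kernels within $O(\alpha)$ in total variation (Lemma 14).

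**▷ *Key step ③: Keeping the true kernel.*** Each median is wrong with probability $e^{-\Omega(M)}$. When $S$ is large, some medians may well be wrong. However, no policy meets them more than $A^H$ times as often as the uniform policy does, so $M=\widetilde O(H\log A)$ makes them negligible (Lemma 16).

**▷ *Key step ④: Returning to MGE.*** A near-optimal $H$-step policy for a nearby goal rarely fails. Restarting it after a failure costs only $O(\varepsilon)$ (Lemma 17).

# Appendix

## A SHORTCOMING OF GOAL-WISE VALUE-TARGETED REGRESSION

We first recall AdaGoal-UCRL·VTR (Tarbouriech et al., 2022, Appendix D.1). In this appendix, $H\ge5(L+2)$ denotes its horizon.

For each goal $g$, the algorithm makes $g$ absorbing by adding one feature, so that the parameter becomes $(\theta^\star,1)$. It maintains value functions $V_h$ and error functions $U_h$ for this goal, together with two ridge regressions with regularizer $\lambda=(B+1)^{-2}$. An observed transition $(x,s')$ contributes a sample $(\psi_f(x),f(s'))$ to each regression. Here $f$ is a current value function of $g$ in the first regression, and a current error function of $g$ in the second.

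Let $(\theta,\Sigma)$ and $(\mathring\theta,\mathring\Sigma)$ be the two estimates and their regularized covariance matrices. With a radius $\beta\ge1$, terminal values $V_{H+1}=U_{H+1}=0$ and clipping to $[0,H]$, the algorithm computes
$$V_h(s)=\min_a\ \mathrm{clip}\big(\mathbb 1[s\ne g]+\langle\theta,\psi_{V_{h+1}}(s,a)\rangle-\beta\|\psi_{V_{h+1}}(s,a)\|_{\Sigma^{-1}}\big),$$
$$U_h(s)=\mathrm{clip}\big(2\beta\|\psi_{V_{h+1}}(x)\|_{\Sigma^{-1}}+\langle\mathring\theta,\psi_{U_{h+1}}(x)\rangle+\beta\|\psi_{U_{h+1}}(x)\|_{\mathring\Sigma^{-1}}\big),$$
where $x$ pairs $s$ with the minimizing action. It continues as long as some goal has $V_1(s_0)\le L$ and $U_1(s_0)>\varepsilon/9$.

*Proof of Proposition 5.* Take a complete binary tree of depth $L-1$ rooted at $s_0$, in which the two non-reset actions lead to the children. Add a goal $g_i$ for each of the $2^{L-1}$ leaves, and one more state $s_\bot$. Every action at an added state leads to $s_0$.

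Under a kernel $p^+$, the non-reset actions at leaf $i$ lead to $g_i$. Under a kernel $p^-$, they lead to $s_\bot$. With $\phi=(p^+,p^-)/\sqrt2$, both kernels satisfy Definition 4 with $B=\sqrt2$. The true kernel is $p^+$.

Suppose that leaf $i$ has not yet been visited, and consider the goal $g=g_i$. For $j\ne i$, the states $g_j$ and $s_\bot$ have identical costs and features. Every function $V_h$ or $U_h$ ever computed for $g$ therefore takes the same value at both. It follows that all samples in both regressions for $g$ are fitted exactly by the extended parameter of $p^+$, and also by that of $p^-$.

If $\vartheta$ is either of these parameters, then
$$\|\theta-\vartheta\|_\Sigma=\lambda\|\vartheta\|_{\Sigma^{-1}}\le\sqrt\lambda\,\|\vartheta\|_2\le1\le\beta,$$
and the same holds for $(\mathring\theta,\mathring\Sigma)$.

Apply this to $p^+$. By Cauchy–Schwarz, $V_h(s)\le\mathbb 1[s\ne g]+p^+V_{h+1}(s,a)$ for all $a$, with $g$ absorbing. Following the path to $g$ gives $V_1(s_0)\le L$.

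Now apply it to $p^-$. We claim that $V_h(s)+U_h(s)\ge H-h+1$ for all $s\ne g$. This is clear if either term is clipped at $H$. Otherwise, adding the two recursions gives
$$V_h(s)+U_h(s)\ge1+p^-(V_{h+1}+U_{h+1})(x).$$
Since $p^-$ never enters $g$, backward induction proves the claim.

Hence $U_1(s_0)\ge H-L>\varepsilon$, and the algorithm continues. It cannot stop before visiting every leaf. ∎

The gap in the original analysis is in key step ② of its Appendix D.2. The elliptical potential lemma is applied once to a sum whose covariance matrix changes with the selected goal. That lemma bounds the contribution of each goal only separately.

## B PROOF OF THE LOWER BOUND

**Lemma 10.** *Let $d,A,L,B,\varepsilon,\delta$ be as in Theorem 6. Let $n,k\ge1$ and $b\ge2$ be integers with $nkb\le d-1$. Let $\ell$ be the least integer with $(A-1)^\ell\ge b^k$, and assume that $\ell\le L/4$. There is a family of linear mixture MDPs with common features and one goal such that every PAC algorithm satisfies, on some member,*
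$$\mathbb P\big(\tau>2^{-18}L^3nbk^2\varepsilon^{-2}\big)>1/16.$$
*The MDPs have at most $2+2nb^k$ states, and exactly $2+n$ states if $\ell=1$.*

*Proof.* **Construction.** The states are $s_0$, the goal $g$, and $n$ complete $(A-1)$-ary trees with levels $0,\dots,\ell-1$. Each tree has fewer than $2(A-1)^{\ell-1}<2b^k$ nodes. Every action at $g$ leads to $s_0$.

At $s_0$, a non-reset action moves to each root with probability $4/(nL)$, and otherwise stays at $s_0$. Inside a tree, the non-reset actions lead to the children. We call the non-reset state-action pairs at the last level *exits*. Label the exits of each tree by a fixed surjection onto $[b]^k$.

Let $\Delta=32\varepsilon/L\le1/4$. The family is indexed by $\sigma\in[b]^{n\times k}$. An exit of tree $j$ with label $y$ leads to $g$ with probability
$$\frac12+\frac\Delta k\sum_{i=1}^k\mathbb 1[y_i=\sigma_{j,i}],$$
and to $s_0$ otherwise.

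**Features.** Let $p^0$ be the kernel obtained with $\Delta=0$. One feature is $p^0/\sqrt2$, with coefficient $\sqrt2$. For each $(j,i,v)\in[n]\times[k]\times[b]$, another feature equals $(\mathbb 1[s'=g]-\mathbb 1[s'=s_0])/\sqrt{2k}$ at the exits of tree $j$ with $y_i=v$, and zero elsewhere. Its coefficient is $\Delta\sqrt{2/k}\,\mathbb 1[\sigma_{j,i}=v]$. Any remaining coordinates are zero. Then
$$\|\psi_V(x)\|_2^2\le\frac12+\frac k{2k}=1,\qquad\|\theta^\star\|_2^2=2+2n\Delta^2\le d.$$

**Optimal value.** We have
$$V_g^\star=v^\star\triangleq\frac{L/4+\ell}{1/2+\Delta}\in[L/4,L].$$
To check this, consider a tree node with $h$ steps remaining, the exit included, whose best exit succeeds with probability $\eta\ge1/2$. Assign it the value $h+(1-\eta)v^\star$. This is at most $v^\star$ because $v^\star\ge2\ell$, so resetting is worse. Since also
$$v^\star=L/4+\ell+(1/2-\Delta)v^\star,\tag{4}$$
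these values solve the Bellman equations. In particular, $g\in\mathcal G_L$.

**A good policy reveals $\sigma$.** Take a policy that leaves $s_0$ almost surely. This takes at least $L/4$ steps in expectation, and the first root it visits is uniform. Conditionally on this root being $j$, let $\widehat\sigma_j$ be a draw of the label of the exit taken on this first visit. Use a fixed label if the policy resets instead. The law of $\widehat\sigma_j$ is determined by the policy alone.

After any return to $s_0$, the expected remaining time is at least $v^\star$. Compared with (4), an exit with $e$ wrong coordinates therefore loses at least $\Delta v^\star e/k\ge(L\Delta/4)e/k$. A reset loses at least $L/4$. Since $L\Delta/4=8\varepsilon$,
$$V_g^\pi-v^\star\ge\frac{8\varepsilon}{nk}\sum_{j,i}\mathbb P(\widehat\sigma_{j,i}\ne\sigma_{j,i}).\tag{5}$$

Let $T=\lfloor2^{-18}L^3nbk^2\varepsilon^{-2}\rfloor$, and suppose that $\mathbb P(\tau>T)\le1/16$ for every $\sigma$. Run the algorithm for at most $T$ steps and form $\widehat\sigma$ from its output, using a default value when this is undefined. With probability at least $7/8$, we obtain an $\varepsilon$-optimal policy. By (5), the expected fraction of correct coordinates is at least $(7/8)^2>3/4$ for every $\sigma$.

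**Information bound.** Fix $(j,i)$ and all other coordinates of $\sigma$. Let $\mathbb P_v$ be the law of this experiment when $\sigma_{j,i}=v$. We also allow $v=0$, which matches no label.

Let $N_v$ count the uses of exits of tree $j$ with $y_i=v$. Each step enters tree $j$ with conditional probability at most $4/(nL)$, so $\sum_{v\in[b]}\mathbb E_0N_v\le4T/(nL)$. All success probabilities lie in $[1/2,3/4]$. The chain rule and the inequality $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{16\Delta^2}{3k^2}\,\mathbb E_0N_v.$$
By the Pinsker and Jensen inequalities,
$$\frac1b\sum_{v\in[b]}\mathbb P_v(\widehat\sigma_{j,i}=v)\le\frac1b+\sqrt{\frac{32\Delta^2T}{3Lnbk^2}}\le\frac12+\sqrt{\frac1{24}}<\frac34.$$
Averaging over $(j,i)$ and the other coordinates gives a contradiction. ∎

*Proof of Theorem 6.* We may add unreachable states, so it suffices to use at most $S$ states.

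(a) Take
$$b=2,\qquad k=\min\{\lfloor(d-1)/2\rfloor,\ \lfloor L/4\rfloor\lfloor\log_2(A-1)\rfloor\},\qquad n=\lfloor(d-1)/(2k)\rfloor.$$
Then $\ell\le L/4$ and $2+2n2^k\le2d\,2^k\le S$. Moreover, $nbk^2\ge k(d-1)/2=\Omega(d\min\{d,L\log A\})$.

(b) Suppose first that $m_L<16\log d$. Take $k=1$, $b=\min\{A-1,d-1\}$ and $n=\min\{S-2,\lfloor(d-1)/b\rfloor\}$, so that $\ell=1$. Either $nb\ge(d-1)/2$, or $nb=(S-2)(A-1)\ge2SA/9$. In both cases, $nbk^2\ge2d/9=\Omega(d\,m_L/\log d)$.

Otherwise take $n=1$, $k=\lfloor m_L/(16\log d)\rfloor$ and $b=\lfloor(d-1)/k\rfloor\ge2$. Then $bk^2=\Omega(d\,m_L/\log d)$, and
$$b^k\le e^{m_L/16}\le A^{L/16}\le(A-1)^{\lfloor L/4\rfloor},$$
so $\ell\le L/4$. If $\ell=1$, three states suffice. If $\ell>1$, then $A\le b^k\le(SA)^{1/16}$. This gives $3\le b^k\le S^{1/15}$, and hence $2+2b^k\le S$. ∎

## C DETAILS OF THE ANALYSIS OF FISHERGOAL

### C.1 Notation and Properties of the Design

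Let $\nu=Z^{-20}$, and define
$$w_t^+(x)\triangleq\operatorname{tr}(\Lambda_{t+1}^{-1}I_t(x))=\sum_{s'}\frac{r_{t+1}(z)^2}{u_t(z)}.$$
Taking $V\equiv1$ in Definition 4 shows that $B\ge1$. Taking indicators shows that $\sum_{s'}|\phi_i(x,s')|\le2$ for each coordinate $i$, so
$$\sum_{s'}\|\phi(x,s')\|_2\le2d.\tag{6}$$
For large $c_0$, we have $R\le Z^2$ and $1/Z\le\gamma/1000$.

The matrices $\Lambda_t$ increase with $t$, while the radii $r_t$ and the sets $\mathcal K_t$ decrease. Each $\mathcal K_t$ is a product, over pairs $x$, of intersections of a box with the simplex. It contains $q_t$, so rule (iii) is well defined.

The product defining $\omega_{t,h}$ telescopes to give $\operatorname{tr}(\Lambda_t^{-1}J_t)=\sum_h\omega_{t,h}w_t(x_h)\le1$. Hence
$$0\preceq J_t\preceq\Lambda_t.\tag{7}$$

**Lemma 11.** *The following statements always hold.*

1. *$\operatorname{tr}(\Lambda_{t+1}^{-1}\mathbb E_{q_t}^\pi J_t)\le\zeta_t$ for all $\pi$ and $t\le R$.*
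2. *$Z^{-4}\mathrm{Id}\preceq\Lambda_t\preceq Z^8\mathrm{Id}$ for $t\le R+1$, and $\operatorname{tr}I_t(x)\le Z^5$.*
3. *$n_t\le12d\iota/\alpha$ for $t<R$, and $n_R\le12d\iota/\alpha^2\le Z^4$.*

*Proof.* The maximum in rule (i) exists because its first term grows only logarithmically in $|\rho|$. Claim 1 is the first-order condition in $\rho(\pi)$. Optimality under rescaling of $\rho_t$ gives
$$\zeta_t|\rho_t|=\operatorname{tr}\big(\Lambda_{t+1}^{-1}(\Lambda_{t+1}-\Lambda_t)\big)\le d.$$

Since $u_t\ge r_t\ge\|\phi\|_2\|\Lambda_t\|^{-1/2}$, inequality (6) gives $\operatorname{tr}I_t(x)\le2d\|\Lambda_t\|^{1/2}$. Thus $\|\Lambda_{t+1}\|\le\|\Lambda_t\|+2dH|\rho_t|\|\Lambda_t\|^{1/2}$, and so
$$\|\Lambda_{t+1}\|^{1/2}\le\|\Lambda_t\|^{1/2}+d^2H/\alpha^2.$$
Summing over at most $R\le Z^2$ rounds proves claim 2.

Finally, comparing $\rho_t$ with $\rho=0$ gives $\sum_t\zeta_t|\rho_t|\le\log\det\Lambda_{R+1}-\log\det\Lambda_1\le12d\iota$. This proves claim 3. ∎

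### C.2 Proof of "key step ①"

**Lemma 12.** *For all $t\le R$, $\kappa\in\mathcal K_t$ and $\pi$,*
$$\mathbb E_\kappa^\pi J_t\preceq2\,\mathbb E_{q_t}^\pi J_t+Z^{-14}\mathrm{Id},\qquad\mathbb E_{q_t}^\pi J_t\preceq2\,\mathbb E_\kappa^\pi J_t+Z^{-14}\mathrm{Id}.\tag{8}$$
*Consequently,*
$$\mathbb E_\kappa^\pi\sum_h\omega_{t,h}w_t^+(x_h)\le3\zeta_t.\tag{9}$$

*Proof.* Drop the index $t$. Fix $x$, let $\mathcal T$ be its set of trusted successors, and let $\Delta=\kappa-q$. We have $|\Delta|\le\gamma r$ and $\sum_{s'}\Delta=0$. Also, $u\le2q$ on $\mathcal T$ and $u\le2r$ outside $\mathcal T$. Therefore
$$\Big|\sum_{\mathcal T}\Delta\Big|\le\gamma\sum_{\mathcal T^c}r\le2\gamma w(x),\qquad\sum_{\mathcal T}\frac{\Delta^2}q\le2\gamma^2w(x).\tag{10}$$

Taylor's formula gives $(1+y)^a\le1+ay+2a^2y^2$ whenever $|a|\ge1$ and $|ay|\le1/8$. Take $a\in\{20\iota+1,-20\iota\}$, so that $|a|\gamma\le1/8$, and take $y=\Delta/q$ on $\mathcal T$. With (10), this gives
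$$\sum_{\mathcal T}q\,(\kappa/q)^a\le1+w(x).$$

On episodes with $\omega_h>0$, let $X_h=\prod_{j<h}\kappa(z_j)/q(z_j)$. Successive conditioning yields $\mathbb E_q^\pi[\omega_hX_h^a]\le1$. Using the two values of $a$ in turn,
$$\mathbb E_q^\pi\big[\omega_hX_h\mathbb 1[X_h>2]\big]\le\nu,\qquad\mathbb E_q^\pi\big[\omega_h\mathbb 1[X_h<\tfrac12]\big]\le\nu.$$

For $f$ with values in $[0,1]$, we have $\mathbb E_\kappa^\pi[\omega_hf(x_h)]=\mathbb E_q^\pi[\omega_hX_hf(x_h)]$. Hence each of $\mathbb E_\kappa^\pi[\omega_hf(x_h)]$ and $\mathbb E_q^\pi[\omega_hf(x_h)]$ is at most twice the other plus $\nu$.

Take $f(x)=Z^{-5}v^\top I(x)v$ for a unit vector $v$, and sum over $h$. Since $HZ^5\nu\le Z^{-14}$, we obtain (8). By Lemma 11, the left side of (9) is then at most $2\zeta_t+dZ^{-10}\le3\zeta_t$. ∎

### C.3 Proof of "key step ②"

Let $W\triangleq\omega_{R,H}\,\mathbb 1[z_H\text{ is trusted in round }R]$.

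**Lemma 13.** *For all $\kappa\in\mathcal K_R$ and $\pi$, we have $\mathbb E_\kappa^\pi[1-W]\le288\alpha$.*

*Proof.* For $t\le R+1$, define
$$\bar w_t(x)=2\sum_{s'}\frac{r_t^2}{\kappa+r_t},$$
which is nonincreasing in $t$. For $t\le R$, we have $|\kappa-q_t|\le\gamma r_t$, and hence $u_t/2\le\kappa+r_t\le2u_t$. In particular, $w_t\le\bar w_t$. Moreover, every transition with $\kappa\ge2r_t$ is trusted in round $t$.

Draw one episode from $\mathbb P_\kappa^\pi$, together with independent variables $\xi_1,\dots,\xi_H$ uniform on $[0,1]$. We use this single draw for all rounds. In round $t$:

- $x_h$ is an *obstacle* if $\xi_h>1/(1+\bar w_t(x_h))$, and its *size* is $\bar w_t(x_h)$;
- $z_h$ is an *obstacle* if $\kappa(z_h)<2r_t(z_h)$, and its *size* is $r_t(z_h)$.

Order the positions as $x_1,z_1,\dots,x_H,z_H$. The set of obstacles decreases with $t$. We say that round $t$ *stalls* if it has an obstacle and the size at its first obstacle does not drop by at least half in round $t+1$.

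**Each round rarely stalls.** Given the episode, let $\bar\omega_h$ be the probability that round $t$ has no obstacle up to and including $x_h$. It depends only on $x_1,\dots,x_h$, and $\bar\omega_h\le\omega_{t,h}$.

The first obstacle is $x_h$ with conditional probability $\bar\omega_h\bar w_t(x_h)$. Since $r/(\kappa+r)$ is nondecreasing in $r$, Cauchy–Schwarz gives
$$\bar w_{t+1}\le2\sum_{s'}\frac{r_{t+1}r_t}{\kappa+r_t}\le\sqrt{4\bar w_tw_t^+}.$$
Thus $\bar w_{t+1}>\bar w_t/2$ implies $\bar w_t\le16w_t^+$.

Next, a transition with $\kappa<2r_t$ and $r_{t+1}>r_t/2$ satisfies $u_t\le4r_t$, and hence $\kappa\le32r_{t+1}^2/u_t$. Such transitions out of $x_h$ have total probability at most $32w_t^+(x_h)$.

Summing both cases over $h$ and using (9),
$$\mathbb P(\text{round }t\text{ stalls})\le48\,\mathbb E_\kappa^\pi\sum_h\omega_{t,h}w_t^+(x_h)\le144\alpha.$$

**A lasting obstacle requires many stalls.** Lemma 11 gives $r_{R+1}\ge Z^{-6}r_1$, and hence $\bar w_{R+1}\ge Z^{-12}\bar w_1$. The size at each $z_h$ can therefore halve at most $6\iota$ times, and the size at each $x_h$ at most $12\iota$ times. This allows at most $18H\iota=R/2$ halvings in total.

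If round $R$ has an obstacle, then so does every earlier round, and at least $R/2$ rounds stall. By Markov's inequality, this has probability at most $288\alpha$. Finally, given the episode, round $R$ has no obstacle with probability at most $W$. ∎

**Lemma 14.** *For all $\kappa\in\mathcal K_{R+1}$ and $\pi$, we have $\mathrm{TV}(\mathbb P_\kappa^\pi,\mathbb P_{q_{R+1}}^\pi)\le600\alpha$.*

*Proof.* Here trust refers to round $R$. Let $\Delta=q_{R+1}-\kappa$, so that $|\Delta|\le\gamma r_{R+1}\le\gamma r_R$. On trusted transitions, we have $\kappa\ge q_R/2\ge u_R/4$ and $|\Delta|/\kappa\le2\gamma$.

Run an episode under $\mathbb P_\kappa^\pi$. At each $x_h$, toss a coin that marks the episode with probability $w_R(x_h)/(1+w_R(x_h))$. Also mark the episode at any untrusted transition. By Lemma 13, it is marked with probability $\mathbb E[1-W]\le288\alpha$. In particular, the probability that the first mark comes from a coin satisfies
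$$\mathbb E\sum_h\omega_{R,h}w_R(x_h)\le288\alpha.\tag{11}$$

Set $y_h=\Delta(z_h)/\kappa(z_h)$ if there is no mark up to and including $z_h$, and $y_h=0$ otherwise. By (9),
$$\mathbb E\sum_hy_h^2\le4\gamma^2\,\mathbb E\sum_h\omega_{R,h}w_R^+(x_h)\le3\alpha^2.$$

Condition on everything preceding $z_h$, including the coin at $x_h$. The mean of $y_h$ is zero if a mark has occurred. Otherwise, as in (10), its absolute value is at most $w_R(x_h)$. Split $\sum_hy_h$ into these conditional means and a martingale. With (11), we get $\mathbb E|\sum_hy_h|\le288\alpha+\sqrt3\,\alpha$.

Let $X=\prod_hq_{R+1}(z_h)/\kappa(z_h)$. The total variation distance equals $\mathbb E(1-X)_+$. On an unmarked episode,
$$1-X\le-\log X\le\Big|\sum_hy_h\Big|+\sum_hy_h^2.$$
The distance is therefore at most $288\alpha+(288+\sqrt3)\alpha+3\alpha^2\le600\alpha$. ∎

### C.4 Proof of "key step ③"

Let $\mathrm{dist}_t(x)\triangleq\min_{\kappa\in\mathcal K_t}\|p(x,\cdot)-\kappa(x,\cdot)\|_1$. We call $\mathcal K_t$ *valid* if
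$$\mathbb E_p^\pi\sum_h\mathrm{dist}_t(x_h)\le\nu\qquad\text{for all }\pi.$$
Let $\kappa_t\in\mathcal K_t$ attain the minimum at every $x$. If $\mathcal K_t$ is valid, then coupling the two processes step by step gives
$$\mathrm{TV}(\mathbb P_p^\pi,\mathbb P_{\kappa_t}^\pi)\le\nu\qquad\text{for all }\pi.\tag{12}$$

**Lemma 15.** *Condition on the rounds before $t$, and suppose that $\mathcal K_t$ is valid. Then each estimate $\theta^i$ of round $t$ satisfies, for all $a\in\mathbb R^d$,*
$$\mathbb P\Big(|\langle a,\theta^i-\theta^\star\rangle|>\tfrac\gamma2\|a\|_{\Lambda_{t+1}^{-1}}\Big)\le\tfrac14.$$

*Proof.* Write $\Lambda=\Lambda_{t+1}$, $n=n_t$ and $N=N_t$. If $n=0$, then $\theta^i=0$ and $\|\theta^\star\|_\Lambda\le1/Z$, which suffices. Otherwise, let $(J,Y)$ be the record of one episode in a batch, and let $\bar\Lambda=\Lambda_1+n\,\mathbb EJ$.

**The true information.** For $j\le t$, the kernel $\kappa_t$ belongs to $\mathcal K_j$. By (12) and Lemma 11, $\|\mathbb E_p^\pi J_j-\mathbb E_{\kappa_t}^\pi J_j\|\le Z^{-14}$. Combine this with (8) and sum with the weights $\rho_j(\pi)$. Since $3nZ^{-14}\le Z^{-4}$, we obtain
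$$\tfrac12\Lambda\preceq\bar\Lambda\preceq2\Lambda.\tag{13}$$

**The noise.** Given the episode up to $x_h$, the vector $\phi(z_h)/u_j(z_h)$ has mean $I_j(x_h)\theta^\star$. Hence $Y_j-J_j\theta^\star$ is a sum of martingale differences.

Let $\|v\|_\Lambda\le1$. Then $|\langle v,\phi\rangle|\le r_j\le u_j$, and also $\kappa_t\le u_j$. Therefore
$$\sum_{s'}p\,\frac{\langle v,\phi\rangle^2}{u_j^2}\le v^\top I_j(x)v+\mathrm{dist}_t(x).$$
Using $\omega_{j,h}\le1$, validity and (13), we conclude that
$$n\,\mathbb E\langle v,Y-J\theta^\star\rangle^2\le2+n\nu\le3.\tag{14}$$

**The recursion.** Update (3) maps the error $e=\theta-\theta^\star$ to
$$e'=\big(\mathrm{Id}-\tfrac12\Lambda^{-1}\bar\Lambda\big)e+\tfrac12\Lambda^{-1}\Big[(\widehat Y-\widehat J\theta^\star)-\Lambda_1\theta^\star-(\widehat J-\mathbb E\widehat J)e\Big].$$
Let $\sigma(e)=\sup\{(\mathbb E\langle a,e\rangle^2)^{1/2}:\|a\|_{\Lambda^{-1}}\le1\}$. By (13), the first term contributes at most $\frac34\sigma(e)$ to $\sigma(e')$.

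Test the bracket against $v=\Lambda^{-1}a$, which satisfies $\|v\|_\Lambda\le1$. Its first term has $L^2$ norm at most $\sqrt{3n/N}$ by (14). Its second term is at most $\|\theta^\star\|_{\Lambda_1}\le1/Z$ in absolute value. The batch is independent of $e$, so its third term has second moment at most
$$\frac{n^2}N\,\mathbb E\langle Jv,e\rangle^2\le\frac{n^2}N\sigma(e)^2\,\mathbb E\|Jv\|_{\Lambda^{-1}}^2\le\frac{2n}N\sigma(e)^2.$$
The last step uses (13) and $J\Lambda^{-1}J\preceq J$, which follows from (7).

Since $\sqrt{n/N}\le\gamma/100$, we get $\sigma(e')\le\frac45\sigma(e)+\gamma/100$. Initially, $\sigma\le BZ^4\le Z^5$. After $20\iota$ updates, $\sigma\le1/Z+\gamma/20\le\gamma/4$. Markov's inequality, applied to the square, completes the proof. ∎

**Lemma 16.** *With probability at least $1-\delta$, the set $\mathcal K_{R+1}$ is valid.*

*Proof.* We have $|p-q_1|\le2B\|\phi\|_2\le\gamma r_1$, so $\mathrm{dist}_1\equiv0$.

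**Effect of one update.** We first show that
$$\mathrm{dist}_{t+1}(x)\le5\,\mathrm{dist}_t(x)+4F_{t,x}(p).\tag{15}$$
Fix $x$, and let $\eta=\mathrm{dist}_t(x)+F_{t,x}(p)$. The function $F_{t,x}$ is $1$-Lipschitz in $\ell_1$, so $F_{t,x}(q_{t+1})\le F_{t,x}(\kappa_t)\le\eta$. Define
$$E_\pm=\sum_{s'}\big(\pm(\kappa_t-q_{t+1})-\gamma r_{t+1}\big)_+.$$
The triangle inequality gives $E_++E_-\le2\eta$.

Both $E_+$ and $E_-$ are at most $\sum_{s'}(\kappa_t-q_{t+1})_+=\sum_{s'}(q_{t+1}-\kappa_t)_+$. We can therefore move mass $\max\{E_+,E_-\}$ within $\kappa_t(x,\cdot)$ so that each coordinate moves toward $q_{t+1}$ without passing it, and ends within $\gamma r_{t+1}$ of it. The new row lies coordinatewise between two rows of $\mathcal K_t$, so it satisfies the earlier box constraints. It is thus a row of $\mathcal K_{t+1}$, within $4\eta$ of $\kappa_t(x,\cdot)$ in $\ell_1$. This proves (15).

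Call round $t$ *accurate* if $\mathbb E_p^\pi\sum_hF_{t,x_h}(p)\le5^{-R}\nu$ for all $\pi$. By (15), if all rounds before $t$ are accurate, then $\mathcal K_t$ is valid. It remains to show that, given such a past, round $t$ is accurate with probability at least $1-\delta/R$.

**Accuracy of the medians.** Call $z$ *wrong* if $|\widehat p_t(z)-p(z)|>\frac\gamma2r_{t+1}(z)$. Clipping only reduces this error. If $z$ is wrong, more than half of the $M$ estimates therefore err by more than this amount. By Lemma 15 and Hoeffding's inequality, each $z$ is wrong with probability at most $e^{-M/8}$. Only wrong transitions contribute to $F_{t,x}(p)$. We distinguish three cases, using $\log(R/\delta)\le3\iota$.

*Case $m_H=\log(SA)$.* A union bound over the $S^2A$ transitions shows that none is wrong, with probability at least $1-\delta/R$.

*Case $m_H=d$.* We use the following form of the VC inequality (Boucheron et al., 2005, Section 3). For a class of VC dimension $D$ and $M$ i.i.d. samples, with probability at least $1-\delta'$, all empirical frequencies are within $C\sqrt{(D+\log(2/\delta'))/M}$ of their probabilities, where $C$ is an absolute constant.

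The sets $\{e:|\langle a,e\rangle|>1\}$ are unions of two half-spaces, so they form a class of VC dimension $O(d)$. With probability at least $1-\delta/R$, all deviations are thus below $1/4$. By Lemma 15, no transition is then wrong.

*Case $m_H=H\log A$.* A wrong transition contributes at most $B\|\phi(z)\|_2$. By (6), the expectation of $F_{t,x}(p)$ is at most $2dBe^{-M/8}$ for every $x$. Apply Markov's inequality for the policy that picks actions uniformly at random. With probability at least $1-\delta/R$,
$$\mathbb E_p^{\mathrm{unif}}\sum_hF_{t,x_h}(p)\le\frac{2dBHR}\delta e^{-M/8}\le Z^3e^{-M/8}.$$
Every policy satisfies $\mathbb P_p^\pi\le A^H\mathbb P_p^{\mathrm{unif}}$. Since $M\ge c_0\iota H\log A$, we have $A^HZ^3e^{-M/8}\le5^{-R}\nu$, so the round is accurate. ∎

*Proof of Theorem 9.* Lemma 16, inequality (12) and Lemma 14 bound the total variation distance by $\nu+600\alpha\le601\alpha$. The number of episodes is $\sum_t20\iota MN_t$. By Lemma 11, this is
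$$O\Big(\iota\cdot\iota m_H\cdot\iota^2\cdot d\iota\,\big(R\alpha^{-1}+\alpha^{-2}\big)\Big)=O\big(\iota^6d\,m_H(H\alpha^{-1}+\alpha^{-2})\big).\qquad∎$$

### C.5 Proof of "key step ④"

The next lemma is a variant of the restart argument of Tarbouriech et al. (2022). Fix $g$, and let $D_j(s)$ be the minimum of $\mathbb E[T_g\wedge j]$ in the true MDP when starting from $s$. Note that $D_H(s_0)\le V_g^\star$.

**Lemma 17.** *Take $K$ and $H$ from (1). Let $\pi$ be an $H$-step policy whose value $D^\pi\triangleq\mathbb E_p^\pi[T_g\wedge H]$ satisfies $D^\pi\le\min\{L,D_H(s_0)\}+\varepsilon/4$. Then the policy $\widehat\pi$ that repeats $\pi$, with a reset after each run, satisfies $V_g^{\widehat\pi}\le D^\pi+3\varepsilon/5$.*

*Proof.* The reset gives $D_j(s)\le1+D_H(s_0)\le1+D^\pi\le K$ for all $s$ and all $j\le H$.

Let $n=H-K$, and run the dynamic programming policy for horizon $n$. For $i<n$,
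$$a_i\triangleq\sum_{j=i}^{n-1}\mathbb P(T_g>j)=\mathbb E\big[\mathbb 1[T_g>i]\,D_{n-i}(s_{i+1})\big]\le K\,\mathbb P(T_g>i).$$
Thus $a_{i+1}=a_i-\mathbb P(T_g>i)\le(1-1/K)a_i$, and so
$$\mathbb P(T_g\ge n)=a_{n-1}\le Ke^{-(n-1)/K}\le\frac\varepsilon{4K}.$$
Extending this policy arbitrarily by $K$ steps shows that $D_H(s_0)\le D_n(s_0)+\varepsilon/4$.

Now let $f=\mathbb P_p^\pi(T_g>H)$. We have
$$D_n(s_0)+Kf\le D^\pi\le D_n(s_0)+\varepsilon/2,$$
so $f\le\varepsilon/(2K)\le1/6$. Successive runs of $\pi$ are independent, which gives
$$V_g^{\widehat\pi}=\frac{D^\pi+f}{1-f}=D^\pi+\frac{f(1+D^\pi)}{1-f}\le D^\pi+\frac{3\varepsilon}5.\qquad∎$$

### C.6 Putting Everything Together

*Proof of Theorem 7.* Work on the event of Theorem 9. For every policy and every goal, the expectations of $T_g\wedge H$ under $p$ and under $q_{R+1}$ differ by at most $601\alpha H\le\varepsilon/8$.

If $g\in\mathcal G_L$, then $D_H(s_0)\le L$, and so $g\in\mathcal X$.

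If $g\in\mathcal X$, then $\pi_g$ satisfies the hypothesis of Lemma 17. Hence $V_g^{\widehat\pi_g}\le\min\{L,V_g^\star\}+\varepsilon$. This shows both that $g\in\mathcal G_{L+\varepsilon}$ and that $\widehat\pi_g$ is $\varepsilon$-optimal.

Finally, each episode takes $H+1$ steps, and $\varepsilon\le1$ implies $H\alpha^{-1}\le\alpha^{-2}$. Since $H=O(L\log(2L/\varepsilon))$ and $m_H\le(H/L)m_L$, Theorem 9 gives
$$\tau=O\big(\iota^6H^3d\,m_H\,\varepsilon^{-2}\big)=\widetilde O\big(L^3d\,m_L\,\varepsilon^{-2}\big).\qquad∎$$
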